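# A short common proof of strong convergence for implicit and explicit hybrid steepest-descent schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Ceng, Liou and Wen proved the strong convergence of two hybrid steepest-descent schemes for a general system of variational inequalities, constrained by finitely many variational inclusions and a convex minimization problem in a real Hilbert space. Their theorems assume that a common solution exists and that the control parameters tend to zero. For the explicit scheme they also assume nonsummable step sizes and weak asymptotic regularity. We prove both theorems by one elementary argument, under a subset of the original hypotheses. The argument needs no Banach limits, no comparison of the explicit iterates with an implicit net, and no residual estimates for the individual constraints.

*Keywords:* hybrid steepest-descent method, system of variational inequalities, variational inclusion, convex minimization, weak asymptotic regularity.

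## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $\operatorname{Fix}(S)$ is the fixed point set of a mapping $S$. A bounded linear operator $A$ on $H$ is $\bar\gamma$-strongly positive if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$. The variational inequality problem (VIP) for $M:C\to H$ asks for $x^*\in C$ with
$$\langle Mx^*,x-x^*\rangle\ge0,\qquad\forall x\in C.$$

In 2001, Yamada [15] treated the case where $M$ is Lipschitzian and strongly monotone and the feasible set is $\operatorname{Fix}(S)$ for a nonexpansive $S$. His hybrid steepest-descent method has the form
$$x_{n+1}=(I-s_nM)Sx_n. \tag{1.1}$$
Composite variants, both implicit and explicit, were later studied by Ceng, Guu and Yao [5] and by Jung [7].

Kong, Ceng, Liou and Wen [8] applied such schemes to three problems at once. The first is the general system of variational inequalities (GSVI): find $(x^*,y^*)\in C\times C$ with
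$$\begin{cases}\langle\nu_1F_1y^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\nu_2F_2x^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}$$
As Ceng, Wang and Yao [6] observed, the first components of its solutions form the set
$$\Xi=\operatorname{Fix}(G),\qquad G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$
The second is a family of variational inclusions $0\in B_ix+R_ix$, $i=1,\dots,N$, with solution sets $\mathrm I(B_i,R_i)$. The third is the minimization of a smooth convex functional $f$ over $C$, with solution set $\Gamma$.

The main results of [8], Theorems 3.2 and 3.5, give conditions under which an implicit and an explicit scheme converge strongly to the solution of the VIP for $A-I$ over
$$\Omega=\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\Xi\cap\Gamma.$$
The proof there first estimates the residual of each projection and resolvent along the implicit net and shows that this net converges. It then compares the explicit iterates with an implicit net through Banach limits, following Jung [7] and the method of Shioji and Takahashi [11]. The hypothesis $x_{n+1}-x_n\rightharpoonup0$, called weak asymptotic regularity, finally converts the Banach limits into an upper limit.

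Aoyama and Kimura [1] gave a short reduction of (1.1) to Halpern's iteration. That reduction assumes that Halpern's iteration converges for every anchor and starting point. It therefore does not directly apply when regularity is known for just one sequence.

In this paper, we regard the two schemes of [8] as the cases $d=0$ and $d=1$ of a single recursion expressing $x_{n+d}$ through $x_n$. Expanding one square gives an inequality that yields both boundedness and convergence, once the weak cluster points are known to lie in $\Omega$. A short telescoping argument locates these points directly. We obtain both theorems of [8] in full, and several of their hypotheses turn out to be unnecessary (Remark 3.1).

The ingredients have classical origins. Lemmas 2.3 and 2.4 belong to the theory of averaged and strongly nonexpansive mappings; see Bruck and Reich [4] and the book [2]. Lemma 2.5 adapts Opial's argument [10] and the use of shifted subsequences from the study of weakly asymptotically regular orbits $\{T^nx\}$; see Bruck [3] for the Hilbert space theorem and Lin, Tan and Xu [9] for spaces with Opial's property. Lemma 2.6 is a form of a familiar lemma on sequences; see Xu [13]. Our contribution is to apply the shift argument to inexact orbits of varying mappings, where it replaces both the residual estimates and the Banach limits. All four lemmas are proved below.

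## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $\omega_w(x_n)$ is the set of weak subsequential limits of $\{x_n\}$. Besides the contraction principle and the weak sequential compactness of bounded closed convex sets, we use the following textbook facts.

**Proposition 2.1** ([2]).

(i) *$P_C$ is nonexpansive. For $z\in C$, one has $z=P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$. In particular, for a differentiable convex $f$ and $\lambda>0$, the fixed points of $P_C(I-\lambda\nabla f)$ are the minimizers of $f$ on $C$.*

(ii) *If $R$ is maximal monotone and $\lambda>0$, then $J_{R,\lambda}=(I+\lambda R)^{-1}$ is a nonexpansive mapping of $H$ into $D(R)$. The normal cone operator of $C$ is maximal monotone, and all its resolvents equal $P_C$.*

(iii) *The fixed point set of a nonexpansive mapping $C\to H$ is closed and convex.*

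**Definition 2.2.** A mapping $B:C\to H$ is *$\zeta$-inverse-strongly monotone* ($\zeta$-ism), where $\zeta>0$, if
$$\langle Bx-By,x-y\rangle\ge\zeta\|Bx-By\|^2,\qquad\forall x,y\in C.$$
A nonexpansive mapping $U:C\to C$ is *strictly nonexpansive* if $\|Ux-Uy\|=\|x-y\|$ implies $Ux-Uy=x-y$.

A composition of strictly nonexpansive mappings is strictly nonexpansive. Indeed, if the composition preserves the distance between two points, then so does each successive factor.

**Lemma 2.3.** *Let $U:C\to C$ be strictly nonexpansive and $T:C\to H$ be nonexpansive. If they have a common fixed point, then $\operatorname{Fix}(TU)=\operatorname{Fix}(T)\cap\operatorname{Fix}(U)$.*

*Proof.* Let $p$ be a common fixed point and let $v=TUv$. Then $\|v-p\|\le\|Uv-Up\|\le\|v-p\|$. Hence $Uv-p=v-p$, so $Uv=v$ and $Tv=v$. The reverse inclusion is clear. ∎

**Lemma 2.4.** *Let $R$ be maximal monotone with $D(R)\subset C$, let $B:C\to H$ be $\zeta$-ism, and put $U_\lambda=J_{R,\lambda}(I-\lambda B)$ for $0<\lambda<2\zeta$. Then $\operatorname{Fix}(U_\lambda)=\mathrm I(B,R)$, the map $\lambda\mapsto U_\lambda x$ is continuous for each $x\in C$, and $U_\lambda$ is strictly nonexpansive.*

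*Proof.* The equation $z=U_\lambda x$ means that
$$\lambda^{-1}(x-z)-Bx\in Rz. \tag{2.1}$$
This gives the first assertion. It also gives $z=J_{R,\lambda'}\big(z+\frac{\lambda'}{\lambda}(x-z)-\lambda'Bx\big)$. Therefore $\|U_{\lambda'}x-z\|\le|1-\lambda'/\lambda|\,\|x-z\|$, which proves the second.

For the third, put $w=U_\lambda y$, $h=(x-y)-(z-w)$ and $b=Bx-By$. By (2.1) and the monotonicity of $R$,
$$\langle h,z-w\rangle\ge\lambda\langle b,x-y-h\rangle\ge\lambda\big(\zeta\|b\|^2-\|b\|\|h\|\big)\ge-\frac{\lambda}{4\zeta}\|h\|^2.$$
Since $x-y=(z-w)+h$, it follows that
$$\|x-y\|^2\ge\|z-w\|^2+\Big(1-\frac{\lambda}{2\zeta}\Big)\|h\|^2. \tag{2.2}$$
Thus $\|z-w\|\le\|x-y\|$, and equality forces $h=0$. ∎

The next lemma is the key step. For $d=1$, it does not assume that $x_n-S_nx_n\to0$.

**Lemma 2.5.** *Let $\Omega\subset C$, and let $S_n:C\to H$ be nonexpansive mappings with the following property:*

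(P) *every subsequence of $\{S_n\}$ has a further subsequence converging pointwise, in norm, to a mapping whose fixed points lie in $\Omega$.*

*Let $d\in\{0,1\}$, and let $\{x_n\}\subset C$ be bounded with*
$$x_{n+d}-S_nx_n\to0,\qquad x_{n+d}-x_n\rightharpoonup0.$$
*Then $\omega_w(x_n)\subset\Omega$.*

*Proof.* Let $x_{n_k}\rightharpoonup v$, so that $v\in C$. By (P), the sequence $\{S_nv\}$ is relatively compact, and it suffices to prove that
$$c:=\liminf_{n\to\infty}\|v-S_nv\|^2=0.$$
Since $x_{n+d}-x_n\rightharpoonup0$, we have $x_{n_k+jd}\rightharpoonup v$ for every fixed integer $j\ge0$. Put
$$\ell_j=\limsup_{k\to\infty}\|x_{n_k+jd}-v\|^2\in[0,\infty).$$
Fix $j$, write $m=n_k+jd$, and let $k\to\infty$. The vectors $x_{m+d}-v$ tend weakly to zero, while the vectors $v-S_mv$ stay in a compact set. Their inner products therefore tend to zero, and
$$\begin{aligned}\|x_{m+d}-v\|^2+\|v-S_mv\|^2&=\|x_{m+d}-S_mv\|^2+o(1)\\&=\|S_mx_m-S_mv\|^2+o(1)\\&\le\|x_m-v\|^2+o(1).\end{aligned}$$
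Hence $\ell_{j+1}+c\le\ell_j$. Summing gives $jc\le\ell_0$ for every $j$, so $c=0$. ∎

**Lemma 2.6.** *Let $d\in\{0,1\}$, $c>0$ and $0<s_n\to0$, with $\sum s_n=\infty$ if $d=1$. Suppose that real sequences $\{\sigma_n\}$ and $\{\beta_n\}$, the latter bounded above, satisfy*
$$\sigma_{n+d}\le(1-cs_n)\sigma_n+s_n\beta_n$$
*for all large $n$. Then $\limsup\sigma_n\le c^{-1}\limsup\beta_n$.*

*Proof.* Take $\beta>\limsup\beta_n$. From some index $m$ on, we have $cs_n<1$ and
$$\sigma_{n+d}-\beta/c\le(1-cs_n)(\sigma_n-\beta/c).$$
If $d=0$, this says that $\sigma_n\le\beta/c$. If $d=1$, iteration gives
$$\sigma_n-\beta/c\le(\sigma_m-\beta/c)\prod_{k=m}^{n-1}(1-cs_k)\to0.$$
In both cases $\limsup\sigma_n\le\beta/c$. ∎

## 3. Main results

The following assumptions are in force in this section.

**(A1)** $F_j:C\to H$ is $\zeta_j$-ism and $0<\nu_j<2\zeta_j$ for $j=1,2$. For $i=1,\dots,N$, the operator $R_i$ is maximal monotone with $D(R_i)\subset C$, the mapping $B_i:C\to H$ is $\eta_i$-ism, and $\lambda_{i,n}\in[a_i,b_i]\subset(0,2\eta_i)$.

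**(A2)** $f:C\to\mathbb R$ is convex with $L$-Lipschitzian gradient, $\lambda_n\in(0,2/L)$, and
$$P_C(I-\lambda_n\nabla f)=s_nI+(1-s_n)T_n,\qquad s_n=\frac{2-\lambda_nL}{4}\in\Big(0,\frac12\Big),$$
where $T_n:C\to H$ is nonexpansive.

**(A3)** $A$ is a $\bar\gamma$-strongly positive bounded linear operator with $\bar\gamma>1$. The mapping $V:C\to H$ is $l$-Lipschitzian, $F:C\to H$ is $\kappa$-Lipschitzian, and $\gamma,\mu\in\mathbb R$.

**(A4)** $\Omega\ne\emptyset$.

Put
$$\Lambda_n^N=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1),\qquad S_n=T_n\Lambda_n^NG.$$
For the implicit scheme, the same assumptions and notation apply with $t\in(0,1)$ in place of $n$.

Since $T_n$ need not map $C$ into itself, we extend $F$ to $H$ by $Fx=FP_Cx$. This preserves the Lipschitz constant and changes no expression that was already defined. Any other Lipschitzian extension would serve equally well.

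The implicit scheme of [8] is
$$x_t=P_C\big[(I-s_tA)S_tx_t+s_t\big(t\gamma Vx_t+(I-t\mu F)S_tx_t\big)\big]. \tag{3.1}$$
The explicit scheme starts from any $x_0\in C$ and is given by
$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)S_nx_n,\\ x_{n+1}=P_C\big[(I-s_nA)S_nx_n+s_ny_n\big].\end{cases} \tag{3.2}$$
Both are designed to find $\tilde x\in\Omega$ such that
$$\langle(A-I)\tilde x,p-\tilde x\rangle\ge0,\qquad\forall p\in\Omega. \tag{3.3}$$

**Remark 3.1.** (a) All of (A1)–(A4), including the nonexpansivity in (A2), are among the standing assumptions of [8, Section 3]. We do not need the following further assumptions made there: $\bar\gamma<2$, the strong monotonicity of $F$, the bounds on $\mu$ and $\gamma l$, and the convergence of the sequences $\{\lambda_{i,n}\}$.

(b) As is well known [14], the nonexpansivity in (A2) is automatic when $\nabla f$ is $1/L$-ism. Indeed, (2.2) applied to $P_C(I-\lambda_n\nabla f)$ gives
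$$2\langle x-y,h\rangle\ge(1+2s_n)\|h\|^2\ge\|h\|^2/(1-s_n),$$
and $T_nx-T_ny=x-y-h/(1-s_n)$.

From now on, write $M=A-I$ and $\delta=\bar\gamma-1>0$. Then $\langle Mx,x\rangle\ge\delta\|x\|^2$, so for $s>0$,
$$\|I-sM\|\le\big(1-2\delta s+s^2\|M\|^2\big)^{1/2}\le1-\delta s+\tfrac12s^2\|M\|^2. \tag{3.4}$$

We begin with the properties of the mappings $S_n$.

**Proposition 3.2.** *Assume (A1)–(A4) and $s_n\to0$. Then:*

(i) *each $S_n$ is nonexpansive, and $\operatorname{Fix}(S_n)=\Omega$;*

(ii) *$\{S_n\}$ has property (P);*

(iii) *the VIP (3.3) has a unique solution $\tilde x$, characterized by $\tilde x=P_\Omega(2I-A)\tilde x$.*

*Proof.* (i) By Lemma 2.4 and Proposition 2.1(ii), every factor of $\Lambda_n^N$ and both factors of $G$ are strictly nonexpansive. Hence so is $G$. The fixed point sets of $T_n$, of the factors of $\Lambda_n^N$, and of $G$ are $\Gamma$, $\mathrm I(B_i,R_i)$ and $\Xi$, respectively. As $\Omega\neq\emptyset$, we may start with $T_n$ and apply Lemma 2.3 to each factor of $\Lambda_n^N$ from left to right, and finally to $G$. This gives (i).

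(ii) Since $\lambda_n\to2/L$, the mappings $T_n$ converge pointwise to $T=P_C(I-\frac2L\nabla f)$. Thus $T$ is nonexpansive, and $\operatorname{Fix}(T)=\Gamma$ by Proposition 2.1(i).

Every subsequence has a further subsequence along which $\lambda_{i,n}\to\bar\lambda_i\in[a_i,b_i]$ for all $i$. Along it, the factors of $\Lambda_n^N$ converge pointwise by Lemma 2.4. Pointwise convergence of nonexpansive mappings is preserved by composition, because
$$\|W_nU_nx-WUx\|\le\|U_nx-Ux\|+\|W_nUx-WUx\|.$$
So $S_n\to T\Lambda^NG$ pointwise along this subsequence, where $\Lambda^N$ is formed with the parameters $\bar\lambda_i$. The argument for (i) shows that $\operatorname{Fix}(T\Lambda^NG)=\Omega$.

(iii) By (i), $\Omega$ is closed and convex. For every $s>0$, the VIP (3.3) is equivalent to $\tilde x=P_\Omega(I-sM)\tilde x$. For small $s$, (3.4) and the contraction principle give a unique solution. The choice $s=1$ gives the stated characterization. ∎

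We now treat the two schemes together.

**Proposition 3.3.** *Assume (A1)–(A4). Let $d\in\{0,1\}$, $\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$ and $s_n\to0$. Let $\{x_n\}\subset C$ satisfy*
$$x_{n+d}=P_C\big[(I-s_nM)S_nx_n-s_n\alpha_n(\mu FS_nx_n-\gamma Vx_n)\big]. \tag{3.5}$$
*If $d=1$, assume also that $\sum s_n=\infty$ and $x_{n+1}-x_n\rightharpoonup0$. Then $x_n\to\tilde x$.*

*Proof.* Put
$$r_n=\|x_n-\tilde x\|,\qquad u_n=S_nx_n,\qquad e_n=\mu Fu_n-\gamma Vx_n,\qquad g_n=Mu_n+\alpha_ne_n.$$
Then $x_{n+d}=P_C(u_n-s_ng_n)$ and $\|u_n-\tilde x\|\le r_n$. Since $M$, $F$ and $V$ are Lipschitzian, there is a constant $K$ such that
$$\|e_n\|\le K(1+r_n),\qquad\|g_n\|\le K(1+r_n)\qquad\text{for all }n.$$

**Step 1.** *The basic inequality and boundedness.* Let $\varepsilon_n=4K\alpha_n+2K^2s_n$, so that $\varepsilon_n\to0$. Using $(1+r_n)^2\le2(1+r_n^2)$, we obtain
$$\begin{aligned}r_{n+d}^2&\le\|u_n-\tilde x-s_ng_n\|^2\\&=\|u_n-\tilde x\|^2-2s_n\langle Mu_n,u_n-\tilde x\rangle-2s_n\alpha_n\langle e_n,u_n-\tilde x\rangle+s_n^2\|g_n\|^2\\&\le(1-2\delta s_n)\|u_n-\tilde x\|^2+2s_n\langle M\tilde x,\tilde x-u_n\rangle+s_n\varepsilon_n(1+r_n^2).\end{aligned}$$
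For large $n$ we have $2\delta s_n\le1$ and $\varepsilon_n\le\delta$, and therefore
$$r_{n+d}^2\le(1-\delta s_n)r_n^2+s_n\beta_n,\qquad\beta_n:=2\langle M\tilde x,\tilde x-u_n\rangle+\varepsilon_n. \tag{3.6}$$
For these $n$,
$$\beta_n\le2\|M\tilde x\|r_n+\delta\le\tfrac\delta2r_n^2+K',\qquad K':=\tfrac2\delta\|M\tilde x\|^2+\delta.$$
Hence $r_{n+d}^2\le(1-\frac\delta2s_n)r_n^2+s_nK'$, and $\{r_n\}$ is bounded by Lemma 2.6.

**Step 2.** *The weak cluster points lie in $\Omega$.* Put $w_n=\Lambda_n^NGx_n$. By (A2), the point $z_n=s_nw_n+(1-s_n)u_n$ belongs to $C$. Also
$$\|z_n-u_n\|=s_n\|w_n-u_n\|\le2s_nr_n\to0.$$
Since $P_Cz_n=z_n$,
$$\|x_{n+d}-z_n\|\le\|u_n-z_n\|+s_n\|g_n\|\to0.$$
Thus $x_{n+d}-u_n\to0$. Moreover $x_{n+d}-x_n\rightharpoonup0$, trivially if $d=0$ and by hypothesis if $d=1$. Lemma 2.5 and Proposition 3.2 give $\omega_w(x_n)\subset\Omega$.

**Step 3.** *Strong convergence.* By Step 2, $u_n-x_n\rightharpoonup0$, so $\omega_w(u_n)\subset\Omega$. Choose a subsequence along which $\beta_n$ tends to its upper limit and $u_n$ converges weakly, say to $v\in\Omega$. By (3.3),
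$$\limsup_{n\to\infty}\beta_n=2\langle M\tilde x,\tilde x-v\rangle\le0.$$
Lemma 2.6, applied to (3.6), gives $r_n\to0$. ∎

The case $d=0$ yields [8, Theorem 3.2].

**Theorem 3.4.** *Assume (A1)–(A4) with index $t$, and let $\lim_{t\to0}s_t=0$. Then (3.1) has a unique solution $x_t\in C$ for all sufficiently small $t>0$. As $t\to0$, the net $\{x_t\}$ converges strongly to the unique solution $\tilde x\in\Omega$ of the VIP (3.3). Equivalently, $\tilde x=P_\Omega(2I-A)\tilde x$.*

*Proof.* Equation (3.1) says that $x_t$ is a fixed point of the self-mapping
$$x\mapsto P_C\big[(I-s_tM)S_tx-s_tt(\mu FS_tx-\gamma Vx)\big]$$
of $C$. By (3.4), its Lipschitz constant is at most
$$1-s_t\big(\delta-\tfrac12s_t\|M\|^2-t(|\mu|\kappa+|\gamma|l)\big),$$
which is less than $1$ for small $t$. This proves existence and uniqueness.

For any sequence of such parameters $t_n\to0$, the points $x_{t_n}$ satisfy (3.5) with $d=0$, $\alpha_n=t_n$, and the remaining parameters taken at $t_n$. By Proposition 3.3, $x_{t_n}\to\tilde x$. The last assertion is Proposition 3.2(iii). ∎

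The case $d=1$ yields [8, Theorem 3.5].

**Theorem 3.5.** *Assume (A1)–(A4), and let $\{x_n\}$ be given by (3.2), where*

(C1) *$\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$ and $s_n\to0$;*

(C2) *$\sum_{n=0}^\infty s_n=\infty$.*

*Then $\{x_n\}$ converges strongly to the unique solution $\tilde x\in\Omega$ of the VIP (3.3) if and only if $x_{n+1}-x_n\rightharpoonup0$.*

*Proof.* Eliminating $y_n$ from (3.2) gives (3.5) with $d=1$, so Proposition 3.3 proves sufficiency. Necessity is immediate. ∎

The choice $F=\frac12I$ on $H$, $\mu=2$ and $\gamma=1$ gives the following special cases.

**Corollary 3.6.** *Assume (A1)–(A4).*

(i) *If $s_t\to0$ as $t\to0$, then the net defined for small $t$ by*
$$x_t=P_C\big[(I-s_tA)S_tx_t+s_t\big(tVx_t+(1-t)S_tx_t\big)\big]$$
*converges strongly to $\tilde x$.*

(ii) *If (C1) and (C2) hold, then every weakly asymptotically regular sequence in $C$ satisfying*
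$$x_{n+1}=P_C\big[(I-s_nA)S_nx_n+s_n\big(\alpha_nVx_n+(1-\alpha_n)S_nx_n\big)\big]$$
*converges strongly to $\tilde x$.*

This covers Corollaries 3.3 and 3.7 of [8] and, with $\alpha_n=0$, Corollary 3.8 there. Corollary 3.6 of [8] is contained in Theorem 3.5.

**Remark 3.7.** Weak asymptotic regularity does not follow from the other hypotheses of Theorem 3.5. The following is an adaptation of a known type of example for Halpern's iteration; compare Suzuki [12].

Take $H=C=\mathbb R$, $f(x)=\frac12(x-1)^2$, $L=1$, $A=\frac32I$ and $\alpha_n=0$, and let all $F_j$, $B_i$ and $R_i$ be zero. Then $\Omega=\{1\}$, and (3.2) becomes
$$x_{n+1}=\Big(1-\frac{s_n}2\Big)\Big(1-\frac{1-3s_n}{1-s_n}(x_n-1)\Big).$$
Let $s_n=(n+3)^{-1}$ for even $n$ and $s_n=(n+3)^{-2}$ for odd $n$, so that (C1) and (C2) hold. The numbers $\xi_n=(-1)^n(x_n-1)$ satisfy
$$\xi_{n+1}=(1+O(s_n))\xi_n+\tfrac12(-1)^ns_n.$$
If $x_n\to1$, then $\xi_{n+1}-\xi_n=s_n\big(\frac12(-1)^n+o(1)\big)$. Summation gives $\xi_n\to+\infty$, a contradiction. By Theorem 3.5, $\{x_n\}$ is not weakly asymptotically regular.
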